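\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Improved estimation of the entropy of a multivariate Gaussian distribution: a proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the best affine equivariant estimator of the entropy of a multivariate normal distribution is dominated by its Stein-type and Brewster--Zidek-type competitors. For a mean vector, the noncentral model is coupled with the central one, and the comparison of risks reduces to an inclusion between two events. The argument applies to a general strictly convex loss, so it contains the linex theorem of Mondal and Patra. We also give direct proofs of the Stein-type improvement for a mean matrix and of the generalized Bayes property of the smooth estimator.
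\end{abstract}

\section{Introduction}

The Shannon entropy of a density $f$ is $-\int f\ln f$. For the distribution $N_p(\eta,\Sigma)$ it equals $\frac p2(1+\ln 2\pi)+\frac12\ln|\Sigma|$, so the quantity to be estimated is $\theta=\ln|\Sigma|$.

Stein \cite{St} showed that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible, and Brewster and Zidek \cite{BZ} found a smooth improvement. Shorrock and Zidek \cite{SZ} extended Stein's result to $|\Sigma|$ by means of zonal polynomials. Other proofs are due to Sinha \cite{Si} and to Kubokawa and Srivastava \cite{KS}, and Iliopoulos and Kourouklis \cite{IK} treated general losses. Misra, Singh and Demchuk \cite{MSD} obtained both kinds of improvement for $\theta$ under squared error loss. Mondal and Patra \cite{MP} recently gave Stein-type improvements under a general convex loss, for a mean vector and for a mean matrix, and a generalized Bayes Brewster--Zidek-type improvement under linex loss. We reprove all of these results of \cite{MP}.

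For the smooth estimator, the proof in \cite{MP} uses a recurrence for incomplete beta integrals, separate cases for the sign of the linex parameter, and a limit of step estimators. The shortest earlier route known to us is to reduce to one dimension and apply the method of Kubokawa \cite{Ku}; Kourouklis \cite{Ko} explains how that method applies to entropy. It writes the risk difference as an integral. The sign of the integrand and the monotonicity of the Brewster--Zidek function are then deduced from separate monotone likelihood ratio properties, with the help of a covariance or sign-change inequality.

We keep Kubokawa's integral and the reduction of \cite{SZ}. The remaining steps are replaced by Lemma \ref{key}, which gives the sign and the monotonicity together and uses no density or likelihood ratio. This lemma and the coupling behind it are our contribution. The treatment of the mean matrix is a streamlined form of Sinha's triangular decomposition argument.

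Let $X$ be a $p\times q$ normal matrix with unknown mean $\mu$ and independent columns, each with unknown covariance $\Sigma>0$. Let $S\sim W_p(n,\Sigma)$, $n\ge p$, be independent of $X$. A sample of size $m$ from $N_p(\eta,\Sigma)$ corresponds to $q=1$, $n=m-1$, $X=\sqrt m\,\bar X$ and $\mu=\sqrt m\,\eta$. The loss is $L(\delta-\theta)$, and we make the following assumptions, which are implied by those of \cite{MP}.
\begin{itemize}
\item[(A1)] $L$ is differentiable and strictly convex, with minimum $L(0)=0$.
\item[(A2)] $EL(\ln|S|+c-\theta)<\infty$ for every real $c$.
\end{itemize}

Section \ref{s2} recalls the BAEE and defines the constants we need. Section \ref{s3} proves the main theorem for a mean vector, and Section \ref{s4} treats a mean matrix. Section \ref{s5} gives the linex formula and the Bayes property, and Section \ref{s6} concludes.

\section{Best affine equivariant estimator}\label{s2}

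Put
\[
Z=\ln\frac{|S|}{|\Sigma|},\qquad Y=\ln\frac{|S+XX^t|}{|\Sigma|},\qquad T=\frac{|S|}{|S+XX^t|},
\]
so that $Z=Y+\ln T$ and $0<T<1$ almost surely. These variables are unchanged by a nonsingular linear change of coordinates. We therefore take $\Sigma=I$ when computing risks, and write $E_\mu$ for the expectation and $E_\mu[U;A]$ for $E_\mu[U1_A]$. It is classical \cite[Chapter 3]{Mu} that at $\mu=0$ the variables $Y$ and $T$ are independent and $e^Y\sim\prod_{i=1}^p\chi^2_{n+q-i+1}$, with independent factors.

Convexity gives $|L'(x)|\le L(x-1)+L(x+1)$. Hence $L'(Z+c)$ is integrable, and we may differentiate in $c$ under the expectation. On $\{T>r\}$ we have
\begin{equation}\label{sand}
Y+\ln r<Z<Y.
\end{equation}
So $L'(Y+c)$ is integrable over $\{T>r\}$ for $r>0$, and over the whole space whenever $Y$ and $T$ are independent.

An estimator is affine equivariant if $\delta(AX+B,ASA^t)=\delta(X,S)+\ln|A|^2$ for all $B$ and all nonsingular $A$. The choice $A=S^{-1/2}$, $B=-AX$ shows that $\delta=\ln|S|+c$ for a constant $c$, and the risk is then $EL(Z+c)$. Define $c_0$, $b_0$ and $d(r)$, for $0\le r<1$, by
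\begin{equation}\label{roots}
EL'(Z+c_0)=0,\qquad E_0L'(Y+b_0)=0,\qquad E_0[L'(Z+d(r));\,T>r]=0.
\end{equation}
Each left side is continuous and strictly increasing in the unknown and takes both signs, so each root exists and is unique. The BAEE is
\[
\delta_0=\ln|S|+c_0,
\]
and $d(0)=c_0$. By independence, $E_0[L'(Y+b_0);T>r]=0$. Together with \eqref{sand} this gives
\begin{equation}\label{bounds}
b_0<d(r)<b_0-\ln r .
\end{equation}
In particular $b_0<c_0$.

\section{Improvement over the BAEE}\label{s3}

In this section $q=1$ and $m=n+1$. We study the estimators $\delta_\phi=\ln|S|+\phi(T)$. The first lemma realizes the noncentral and the central model with the same $Z$.

\begin{lemma}\label{couple}
For every $\mu$, the triple $(Z,Y,T)$ can be constructed together with a Poisson variable $K$ of mean $\|\mu\|^2/2$ and a variable $T_0\ge T$ so that, given $K$,
\begin{enumerate}
\item[(i)] $(Z,T_0)$ has the law that $(Z,T)$ has at $\mu=0$;
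\item[(ii)] $Y$ is independent of $(T,T_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply an orthogonal map that takes $X$ to the last coordinate axis. It depends only on $X$, so the transformed $S$ is still $W_p(n,I)$ and independent of $X$. Let $w$ be its leading principal minor of order $p-1$ (with $w=1$ if $p=1$), and let $v=|S|/w$. By Bartlett's decomposition \cite[Section 3.2]{Mu}, $v\sim\chi^2_{m-p}$ is independent of $w$. Also $|S+XX^t|=w(v+\|X\|^2)$.

Represent the noncentral chi-square variable $\|X\|^2$ as $u+u'$, where $u\sim\chi^2_p$, $u'\sim\chi^2_{2K}$ given $K$ (with $\chi^2_0=0$), and $u,v,w,(K,u')$ are independent. Then
\[
e^Z=wv,\qquad e^Y=w(v+u+u'),\qquad T=\frac{v}{v+u+u'},
\]
and we set $T_0=v/(v+u)$. Part (i) holds because $u'=0$ when $\mu=0$. Part (ii) holds because a sum of independent central chi-square variables is independent of their proportions.
\end{proof}

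The construction also shows that $T$ has no atoms and that $T_0\sim\mathrm{Beta}(\frac{m-p}2,\frac p2)$.

\begin{lemma}\label{key}
Let $0\le r\le s<1$, and suppose that $E_0[L'(Z+c);T>r]\ge0$. Then
\[
E_\mu[L'(Z+c);\,T>s]\ge0\qquad\text{for every }\mu.
\]
The inequality is strict if $r<s$, and also if $\mu\ne0$ and $s>0$.
\end{lemma}

\begin{proof}
Work conditionally on $K=k$ in Lemma \ref{couple}. The function $G(t)=EL'(Y+\ln t+c)$ is strictly increasing. By (ii), the quantity to be bounded is $E[G(T);T>s]$. By (i) and (ii), the hypothesis says that $E[G(T);T_0>r]\ge0$.

If $G(s)\ge0$, then $G(T)>0$ on $\{T>s\}$, so $E[G(T);T>s]>0$. If $G(s)<0$, we use the inclusion $\{T>s\}\subset\{T_0>r\}$. On the difference of these events $T\le s$, so $G(T)<0$ there. Therefore
\[
E[G(T);\,T>s]\ \ge\ E[G(T);\,T_0>r]\ \ge\ 0 .
\]
The first inequality is strict when the difference $\{T_0>r,\ T\le s\}$ has positive probability. This is so if $r<s$. It is also so if $k\ge1$ and $s>0$, because $u'$ is then unbounded. Averaging over $K$ completes the proof.
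\end{proof}

\begin{theorem}\label{main}
The function $d$ is strictly decreasing. Let $\phi$ be any nonincreasing function on $(0,1)$ with $d\le\phi\le c_0$ and $\phi\not\equiv c_0$. Then $\delta_\phi$ dominates $\delta_0$, and its risk is strictly smaller at every $\mu\ne0$.
\end{theorem}

\begin{proof}
Lemma \ref{key} with $\mu=0$ and $c=d(r)$ gives $d(s)<d(r)$ for $r<s$.

By \eqref{bounds}, $\inf\phi$ is finite. Integrating $L'$ from $Z+\phi(T)$ to $Z+c_0$ and applying Fubini's theorem, we obtain a form of Kubokawa's identity for the risk difference:
\[
R_\mu(\delta_0)-R_\mu(\delta_\phi)=\int_{\inf\phi}^{c_0}E_\mu[L'(Z+c);\,\phi(T)<c]\,dc .
\]
Fix $c$ with $\inf\phi<c<c_0$. The set $\{t:\phi(t)<c\}$ is an interval with endpoints $r$ and $1$, for some $r<1$. For $r<t<1$ we have $d(t)<c$, and so $E_0[L'(Z+c);T>t]\ge0$. Letting $t\downarrow r$ gives $E_0[L'(Z+c);T>r]\ge0$. Since $c<c_0$, this forces $r>0$. By Lemma \ref{key} with $s=r$, the integrand is nonnegative, and it is positive if $\mu\neq0$.
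\end{proof}

\begin{example}\label{ex}
Since $d$ decreases strictly from $d(0)=c_0$ and satisfies \eqref{bounds}, the theorem applies to each of the following choices.
\begin{enumerate}
\item[(i)] $\phi(t)=\min\{c_0,b_0-\ln t\}$. This gives the Stein-type estimator $\min\{\delta_0,\ \ln|S+XX^t|+b_0\}$.
\item[(ii)] $\phi=c_0$ on $(0,r]$ and $\phi=d(r)$ on $(r,1)$, for a fixed $r\in(0,1)$.
\item[(iii)] $\phi=d$. This gives the Brewster--Zidek-type estimator $\delta_{BZ}=\ln|S|+d(T)$.
\end{enumerate}
\end{example}

\section{Stein-type estimator for a mean matrix}\label{s4}

Now let $q\ge1$ be arbitrary and put $N=n+q$. The idea of the next lemma goes back to Sinha \cite{Si}. Stating it in terms of lines avoids matrix Jacobians.

\begin{lemma}\label{order}
For every $\mu$, the conditional law of $Y$ given $T$ is stochastically at least as large as the law of $Y$ at $\mu=0$.
\end{lemma}

\begin{proof}
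Write $S=WW^t$, where $W$ is a $p\times n$ standard normal matrix independent of $X$. The rows of $[W\ X]$ are independent, with laws $N_N(a_i,I)$, say. Let $\xi_i$ be the component of the $i$th row orthogonal to the earlier rows, and let $\ell_i$ be the line it spans. Then $e^Y=\prod_i\|\xi_i\|^2$. The ratio $T$ is unchanged by invertible row operations, so it is a function of $\ell_1,\dots,\ell_p$.

Given the earlier rows, $\xi_i$ has density proportional to $\exp(-\|\xi\|^2/2+a_i^t\xi)$ on $(\ell_1+\dots+\ell_{i-1})^\perp$. This law depends on the earlier rows only through their lines. By polar coordinates, given $\ell_i$ as well, $\|\xi_i\|$ has density proportional to
\[
y^{N-i}e^{-y^2/2}\cosh(\beta_iy),\qquad y>0,
\]
where $\beta_i$ is the length of the projection of $a_i$ on $\ell_i$. Multiplying the conditional laws over $i$ shows that, given all the lines, the lengths are independent with these densities. At $\mu=0$ every $\beta_i$ is zero. The weight $\cosh(\beta_iy)$ is nondecreasing in $y$, so it makes each length, and hence their product, stochastically at least as large.
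\end{proof}

\begin{theorem}\label{stein}
For every $b\in[b_0,c_0)$, the estimator
\[
\delta_S=\min\{\ln|S|+c_0,\ \ln|S+XX^t|+b\}
\]
has strictly smaller risk than $\delta_0$ at every $(\mu,\Sigma)$.
\end{theorem}

\begin{proof}
We have $\delta_0-\delta_S=\rho(T)$, where $\rho(t)=\max\{0,\,c_0-b+\ln t\}$. The event $\{\rho(T)>0\}$ has positive probability, and on it $\delta_S-\theta=Y+b$. Strict convexity and Lemma \ref{order} give
\[
R_\mu(\delta_0)-R_\mu(\delta_S)>E_\mu[\rho(T)L'(Y+b)]\ge E_\mu[\rho(T)]\;E_0L'(Y+b)\ge0.\qedhere
\]
\end{proof}

\begin{remark}
This contains Theorems 3.1 and 4.2 of \cite{MP}, once two misprints are corrected. The first is printed without the truncation that its proof introduces. The second has a minus sign in place of a plus sign before the minimum. The constant used there is our $b_0$ for a single column $X_1$ of $X$. It lies in $[b_0,c_0)$ for every $q$, since $|S|<|S+X_1X_1^t|\le|S+XX^t|$.
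\end{remark}

\begin{remark}
With one cited fact, Theorem \ref{main} extends to every $q$. This goes beyond \cite{MP} and is not used elsewhere. By \cite{SZ}, $|S+XX^t|\sim\prod_i\chi^2_{N-i+1+2\kappa_i}$, with factors independent given a random partition $\kappa=(\kappa_1,\dots,\kappa_p)$. Its probabilities are $e^{-\tr\Omega}C_\kappa(\Omega)/|\kappa|!$, where $\Omega=\mu\mu^t/2$ and $C_\kappa$ is the zonal polynomial, so they do not involve $n$.

Given $\kappa$, take independent $v_i\sim\chi^2_{n-i+1}$, $u_i\sim\chi^2_q$ and $u_i'\sim\chi^2_{2\kappa_i}$, and compare the pairs
\[
(|S|,\ |S+XX^t|)\qquad\text{and}\qquad\Big(\prod_iv_i,\ \prod_i(v_i+u_i+u_i')\Big).
\]
They have the same marginal laws for every $n$. Weighting by the $j$th power of the first coordinate replaces $n$ by $n+2j$ in both. Hence they give the same value of $E[T^j;Y\in B]$ for all integers $j\ge0$ and Borel sets $B$. As $T$ is bounded, the pairs have the same law. So Lemma \ref{couple} holds with $\kappa$ in place of $K$ and $T_0=\prod_iv_i/(v_i+u_i)$. The rest of Section \ref{s3} applies with $\kappa\ne0$ in place of $k\ge1$.
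\end{remark}

\section{Brewster--Zidek-type estimator under linex loss}\label{s5}

We return to $q=1$. The linex loss $L(x)=e^{ax}-ax-1$, $a\ne0$, satisfies (A2) exactly when $a>-(m-p)/2$. For other values of $a$, every equivariant estimator has infinite risk. The next result is Theorems 5.2 and 5.3 of \cite{MP}, whose Section 5 writes $n$ for our $m$.

\begin{theorem}
Under the linex loss with $a>-(m-p)/2$, $a\neq0$,
\[
d(r)=-p\ln2-\frac1a\sum_{i=1}^p\ln\frac{\Gamma(\frac{m-i+1}2+a)}{\Gamma(\frac{m-i+1}2)}
-\frac1a\ln\frac{\int_r^1t^{\frac{m-p}2+a-1}(1-t)^{\frac p2-1}\,dt}{\int_r^1t^{\frac{m-p}2-1}(1-t)^{\frac p2-1}\,dt}.
\]
The estimator $\delta_{BZ}=\ln|S|+d(T)$ and the step estimators of Example \ref{ex}(ii) dominate the BAEE.
\end{theorem}

\begin{proof}
Since $Y$ and $T$ are independent at $\mu=0$, the last equation of \eqref{roots} reads
\[
e^{-ad(r)}=E_0[e^{aY}]\;E_0[T^a\mid T>r].
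\]
Insert the laws $e^Y\sim\prod_i\chi^2_{m-i+1}$ and $T\sim\mathrm{Beta}(\frac{m-p}2,\frac p2)$ to get the formula. Domination follows from Theorem \ref{main}.
\end{proof}

The last result contains Theorem 5.4 of \cite{MP}. The prior, written here for $\mu=\sqrt m\,\eta$, and the change of variable are the ones used there. We identify the whole posterior law, so the loss can be general.

\begin{theorem}
For every loss satisfying (A1) and (A2), $\delta_{BZ}$ is generalized Bayes for the prior density
\[
\pi(\mu,\Sigma)=|\Sigma|^{-\frac{p+2}2}\int_0^\infty\frac{z^{\frac p2-1}}{1+z}\,e^{-z\mu^t\Sigma^{-1}\mu/2}\,dz .
\]
\end{theorem}

\begin{proof}
Put $\tau=z/(1+z)\in(0,1)$ and $S_\tau=S+\tau XX^t$. The prior gives $(\Sigma,\tau)$ a density proportional to $|\Sigma|^{-(p+1)/2}\tau^{-1}$. Given these, $\mu\sim N_p(0,\Sigma/z)$, and so $X\sim N_p(0,\Sigma/\tau)$. The posterior density of $(\Sigma,\tau)$ is therefore proportional to
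\[
\tau^{\frac p2-1}\,|\Sigma|^{-\frac{m+p+1}2}\exp\{-\tfrac12\tr(\Sigma^{-1}S_\tau)\}.
\]
Given $\tau$, we have $\Sigma^{-1}\sim W_p(m,S_\tau^{-1})$. Thus $Y^*=\ln(|S_\tau|/|\Sigma|)$ is independent of $\tau$ and has the law of $Y$ at $\mu=0$.

The posterior density of $\tau$ is proportional to $\tau^{p/2-1}|S_\tau|^{-m/2}$. Let $r$ be the observed value of $T$. Then $T^*=|S|/|S_\tau|=(1+\tau X^tS^{-1}X)^{-1}$ has density proportional to $t^{(m-p)/2-1}(1-t)^{p/2-1}$ on $(r,1)$.

Hence the posterior law of $\ln|S|-\theta=Y^*+\ln T^*$ is the law of $Z$ given $T>r$ at $\mu=0$. By \eqref{roots}, the posterior expected loss of $\ln|S|+c$ is smallest at $c=d(r)$.
\end{proof}

\section{Conclusion}\label{s6}

For a mean vector, the truncated, step and smooth improvements on the BAEE all follow from the inclusion $\{T>s\}\subset\{T_0>r\}$ in the coupling of Lemma \ref{couple}. For a mean matrix, the truncated improvement follows from Gram--Schmidt orthogonalization and a tangent line inequality. The special form of the linex loss is needed only to write down $d$. Both the domination by $\delta_{BZ}$ and its Bayes property hold for every loss satisfying (A1) and (A2).

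\begin{thebibliography}{99}
\bibitem{BZ} J. F. Brewster and J. V. Zidek, Improving on equivariant estimators, \emph{Ann. Statist.} 2 (1974), 21--38.
\bibitem{IK} G. Iliopoulos and S. Kourouklis, Improving on the best affine equivariant estimator of the ratio of generalized variances, \emph{J. Multivariate Anal.} 68 (1999), 176--192.
\bibitem{Ko} S. Kourouklis, Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location, arXiv:2610.13460 (2026).
\bibitem{Ku} T. Kubokawa, A unified approach to improving equivariant estimators, \emph{Ann. Statist.} 22 (1994), 290--299.
\bibitem{KS} T. Kubokawa and M. S. Srivastava, Estimating the covariance matrix: a new approach, \emph{J. Multivariate Anal.} 86 (2003), 28--47.
\bibitem{MSD} N. Misra, H. Singh and E. Demchuk, Estimation of the entropy of a multivariate normal distribution, \emph{J. Multivariate Anal.} 92 (2005), 324--342.
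\bibitem{MP} S. Mondal and L. K. Patra, Improved estimation of differential entropy of a multivariate Gaussian distribution, arXiv:2610.41849 (2026).
\bibitem{Mu} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, New York, 1982.
\bibitem{SZ} R. W. Shorrock and J. V. Zidek, An improved estimator of the generalized variance, \emph{Ann. Statist.} 4 (1976), 629--638.
\bibitem{Si} B. K. Sinha, On improved estimators of the generalized variance, \emph{J. Multivariate Anal.} 6 (1976), 617--625.
\bibitem{St} C. Stein, Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean, \emph{Ann. Inst. Statist. Math.} 16 (1964), 155--160.
\end{thebibliography}

\end{document}
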